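# The Minimax Cost of Self-Triggered Gradient Uploads in High-Dimensional Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-triggered variants of distributed SGD let every node decide when its gradients are worth uploading. We determine how many uploads such methods need in the worst case. In our model, $M$ nodes compute $T$ stochastic gradients each. Triggers and message sizes are unrestricted, and broadcasts and silence are free. We assume identical data distributions, bounded-variance noise, and a dimension above a threshold that is polynomial in the condition number (or the inverse relative accuracy) and logarithmic in $MT$. We prove upper and lower bounds that match up to universal constants for smooth strongly convex, smooth convex, and Lipschitz convex objectives. For a large enough condition number $\kappa$, an $S$-fold speedup over one node takes $\Theta(S\sqrt\kappa)$ uploads, provided that $S$ lies between a large constant and a small multiple of $M$ and that $T$ exceeds the noiseless iteration complexity. Minibatching on a fixed schedule attains our bounds, so no trigger improves on it by more than a constant factor in the worst case. The lower bounds also apply to heterogeneous data, and they hold for Gaussian noise with a query-dependent covariance.

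## 1 Introduction

A server and $M$ nodes wish to solve

$$\min_{w\in\mathbb R^d}\Big[F(w):=\frac1M\sum_{m\in[M]}f_m(w)\Big],\tag{1}$$

where node $m$ can compute one unbiased estimate of $\nabla f_m$ per iteration. Distributed SGD averages all $M$ estimates in every iteration. When noise dominates, this divides the running time by $M$, at the price of $MT$ uploads over $T$ iterations. On a wireless network, every upload pays for channel access and headers whatever its payload, whereas one broadcast reaches all nodes. The number of uploads is then the natural measure of communication.

LENA (Ghadikolaei et al., 2021) is designed for this cost model. Its nodes keep computing while silent, accumulate what they have not reported, and upload when a local significance test fires. LENA retains the leading term of the SGD rate and saves many uploads in experiments, but its savings are estimated only heuristically. This leaves a basic question open: *how few uploads can any self-triggered method use to reach a given accuracy in a given time?*

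Lower bounds on synchronous rounds do not answer it. A triggered method can let only the best-informed nodes speak, stagger their uploads, and encode information in silence.

Our main contributions are as follows:

- We find the minimax trade-off between accuracy, time, and uploads, up to universal constants, for three classes of convex objectives with identical data, bounded-variance noise, and large enough dimension. For smooth convex objectives, a budget of $U$ uploads contributes an error term proportional to $(UT)^{-2/5}$.
- We construct a convex problem that must be solved in stages, most of which require pooling a full minibatch of fresh gradients. We show that selecting the uploaders and observing silence do not reduce this requirement by more than a constant factor. The dimension needs to grow only logarithmically with $M$, so networks with $M\gg d$ are covered.
- As a by-product, we remove the $\log^2M$ factor from the intermittent-communication lower bound of Woodworth et al. (2021), as they conjectured should be possible.

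Section 2 discusses earlier work and Section 3 defines the protocols. Section 4 states the results, Section 5 describes the hard instance, and Section 6 concludes. All proofs are in the appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ are the operator and Frobenius norms. The letters $c$ and $C$ denote positive universal constants, and $\ell:=\log(eMT)$.

## 2 Related Work

### 2.1 Methods That Skip Uploads

**Fixed schedules:** Minibatch SGD (Dekel et al., 2012), its accelerated versions (Lan, 2012; Ghadimi and Lan, 2012), and local SGD (Stich, 2019) communicate periodically. Lan and Zhou (2018) need only $\mathcal O((M+\sqrt{M\kappa})\log(1/\varepsilon))$ uploads on strongly convex problems. In their method one node computes at a time, so there is no parallel speedup.

**Adaptive schedules:** LAG (Chen et al., 2018), LASG (Chen et al., 2020), SPARQ-SGD (Singh et al., 2020), and LENA communicate when a local test fires. These works analyze particular triggers and give no lower bounds.

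### 2.2 Lower Bounds

**Rounds:** Arjevani and Shamir (2015) and Woodworth et al. (2018, 2021) study communication patterns that are fixed in advance. The closest result to ours is that of Woodworth et al. (2021). They show that, with identical data and synchronous rounds, the better of minibatch and single-machine accelerated SGD is optimal up to a factor $\log^2M$. Their oracle, related to that of Arjevani et al. (2023) and extended by Novoselov et al. (2026), reveals each new direction through a rare lucky sample. A self-triggered node can announce such a sample alone, so this mechanism does not force many nodes to upload.

**Bits:** Bounds on bit complexity, such as those of Ghadiri et al. (2024), do not limit the number of messages when messages can be arbitrarily long.

**Techniques we borrow:** We start from the shifted maximum of Nemirovski (1994), smooth it as in Nesterov (2005), and hide it at random as in Woodworth and Srebro (2016). Extra terms that neutralize far-away queries appear in Diakonikolas and Guzmán (2020) and Bubeck et al. (2019). Barnes et al. (2020) split the Fisher information of a transcript across nodes, and Aras et al. (2019) bound mutual information through log-Sobolev inequalities. The new ingredients here are the placement of a norm penalty and of the noise in the same hidden subspace, and the bound on the information carried by self-triggered uploads.

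## 3 Protocols — Self-Triggered Uploads

Algorithm 1 defines the protocols that we consider. All its maps are arbitrary measurable functions.

**Algorithm 1** A general self-triggered protocol

```
1: Draw a random seed, known to the server and to all nodes
2: for t = 1, ..., T do
3:   parallel for all nodes m do
4:     Choose a query from the seed, the public history and own replies
5:     Receive a stochastic gradient at that query
6:   for each slot of a finite sequence of slots, each owned by a node, do
7:     The owner, using all it knows, stays silent or uploads any message
8:     The outcome is appended to the public history
9: Return a point computed from the seed and the public history
```

Anything the server could broadcast is a function of the seed and the public history, so the downlink is free. The number of slots is arbitrary and only uploads are counted. The template contains LENA with any drift and threshold, as well as client sampling, local steps, error feedback, and compression.

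**The periodic baseline.** Choose $S\le M$ nodes and $k\le T$ rounds. In each round, these nodes compute $\lfloor T/k\rfloor$ gradients at a common point and upload their averages. The server then takes one step of accelerated SGD. This costs $Sk$ uploads. A single node can instead take all $T$ steps locally and upload once.

## 4 Main Assumptions and Results

**Assumption 1 (Objective).** *We have $f_m=F$ for all $m$. The function $F$ is convex, has minimum $F^\star$, and has a minimizer $w^\star$ with $\|w^\star\|\le R_0$.*

**Assumption 2 (Bounded gradient noise).** *A query $w$ returns $\nabla F(w)+\xi$, where $\nabla F(w)$ is a subgradient if $F$ is not differentiable. The noise $\xi$ is drawn afresh from a law that depends only on $w$, with $\mathbb E\,\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$ for some $\sigma>0$.*

Fix a class of instances. A protocol with output $\hat w$ has *error* $\varepsilon$ if $\mathbb E F(\hat w)-F^\star\le\varepsilon$ on every instance. It has *budget* $U$ if its expected number of uploads is at most $U$ on every instance. We write $\varepsilon^\star$ for the infimum of the error over protocols with $M$ nodes, $T$ iterations, and budget $U$.

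**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*C1: Consider $L$-smooth, $\mu$-strongly convex objectives with $\kappa:=L/\mu\ge865$. Let $\varepsilon\le\mu R_0^2/512$, $N:=\sigma^2/(\mu\varepsilon)$, and $T\le cN$. If $d\ge C\kappa^{7/2}\ell$, then every protocol with error $\varepsilon$ and budget $U$ satisfies*

$$U\ \ge\ c\,\sqrt\kappa\,\frac NT .\tag{2}$$

*Conversely, if $T\ge C\big(N/M+\sqrt\kappa\log(LR_0^2/\varepsilon)\big)$, then a protocol with a fixed schedule has error $\varepsilon$ and makes at most $C\sqrt\kappa\,N/T$ uploads.*

*C2: Consider $L$-smooth convex objectives, let $U\ge1$, and set*

$$\mathcal E:=\frac{LR_0^2}{T^2}+\min\Big\{LR_0^2,\ \frac{\sigma R_0}{\sqrt T},\ \frac{\sigma R_0}{\sqrt{MT}}+\Big(\frac{L\sigma^4R_0^6}{U^2T^2}\Big)^{1/5}\Big\}.$$

*If $d\ge C(LR_0^2/\mathcal E)^{7/2}\ell$, then $c\,\mathcal E\le\varepsilon^\star\le C\mathcal E$.*

*C3: Consider $G$-Lipschitz convex objectives, let $U\ge1$, and set*

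$$\mathcal E:=\frac{GR_0}{\sqrt T}+\min\Big\{GR_0,\ \frac{\sigma R_0}{\sqrt T},\ \frac{\sigma R_0}{\sqrt{MT}}+\frac{R_0\sqrt{G\sigma}}{(UT)^{1/4}}\Big\}.$$

*If $d\ge C(GR_0/\mathcal E)^{14}\ell$, then $c\,\mathcal E\le\varepsilon^\star\le C\mathcal E$.*

*The upper bounds hold in every dimension. The lower bounds hold even if the noise at every query is Gaussian.*

The upper bounds follow by tuning the periodic baseline. The lower bounds are the new part, and they all follow from one structural statement.

**Proposition 1.** *Let $k\ge1$ be an integer, $\alpha,r>0$, $0\le\mu\le\alpha/(4kr)$, and $d\ge Ck^7\ell$. There is a random instance with Gaussian noise satisfying Assumption 2 that has the following properties.*

*(i) $F$ is $\mu$-strongly convex and $(216k\alpha/r+\mu)$-smooth, and it has a minimizer of norm at most $8r\sqrt k$. If $\mu=0$, it is $2\alpha$-Lipschitz.*

*(ii) Fix a protocol and integers $0\le\tau\le T$ and $u\ge0$ with*

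$$(u+1)\,\tau\le10^{-5}\sigma^2/\alpha^2.\tag{3}$$

*Call an interval of iterations expensive if it is longer than $\tau$ or if more than $u$ nodes upload during it. With probability at least $9/10$, either $F(\hat w)-F^\star\ge\alpha r/8$, or $[T]$ contains $k$ disjoint nonempty intervals of which more than half are expensive.*

**Linear speedup.** In C1, one node needs of order $N$ iterations when noise dominates, so $N/T$ is the speedup. For a speedup of order $M$ with $M$ large, (2) forces $\Omega(\sqrt\kappa)$ uploads per node on average. In the worst case, the cost per node does not fall as the network grows.

**Non-IID data.** Identical data is a special case of (1), so the lower bounds hold for heterogeneous data too. The upper bounds use subsets of the nodes and therefore rely on Assumption 1. If all nodes take part in every round, the baseline is unbiased for arbitrary $f_m$. It then attains linear speedup in C1 with $\mathcal O(M\sqrt\kappa\log(LR_0^2/\varepsilon))$ uploads, which is within a logarithm of (2).

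**Latency.** Suppose a gradient takes one time unit and an upload occupies a shared channel for $\delta$ units. Finishing by time $W$ requires $T\le W$ and $U\le W/\delta$, even if computation and communication overlap. For the class in C1, we get $W\ge c\min\{N,\kappa^{1/4}\sqrt{\delta N}\}$, a bound that does not decrease with $M$.

**Synchronous rounds.** Proposition 1 also gives the following.

**Corollary 1.** *Consider the class in C2 with $T=KR$, and suppose that uploads occur only in iterations $K,2K,\dots,RK$. If $d\ge CR^7\ell$, then every such protocol has error at least*

$$c\min\Big\{\frac{LR_0^2}{R^2},\ \frac{\sigma R_0}{\sqrt{KR}}\Big\}.$$

The corresponding term in Theorem 1 of Woodworth et al. (2021) has $R^2\log^2M$ in place of $R^2$, and it requires a dimension polynomial in $M$, $K$, and $R$.

## 5 The Hard Instance

Set

$$\gamma=\frac1{8k},\qquad\eta=\frac\gamma4,\qquad\rho=8\sqrt k,\qquad D=\lceil10^6k^3\ell\rceil .$$

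Fix $k$ mutually orthogonal blocks of $\mathbb R^d$, each of dimension $d'=2^{18}k^3D$. Independently for each $i\in[k]$, draw a uniformly random $D$-dimensional subspace $V_i$ of block $i$ and a uniformly random unit vector $v_i\in V_i$. Let $P_i$ be the orthogonal projector onto $V_i$.

### 5.1 The Objective

Let $h$ be the Huber function, equal to $\|z\|^2/(2\gamma)$ for $\|z\|\le\gamma$ and to $\|z\|-\gamma/2$ otherwise. Define the pieces

$$\varphi_0(x)=2h(x)-3\sqrt k,\qquad\varphi_i(x)=\tfrac12h(P_ix)-\langle v_i,x\rangle-i\gamma\quad(i\in[k]).$$

For $0\le j\le k$, let

$$\Phi_j(x)=\max_{\pi}\Big\{\sum_{i=0}^j\pi_i\varphi_i(x)-\frac\eta2\|\pi\|^2\Big\},\tag{4}$$

where $\pi$ ranges over probability vectors on $\{0,\dots,j\}$. The objective is

$$F(w)=\alpha r\,\Phi_k(w/r)+\frac\mu2\|w\|^2 .$$

From now on we identify a query $w$ with $x=w/r$. For $\|x\|\le\rho$ and $j\in[k]$, we say that

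- $x$ *touches* $j$ if $\|P_jx\|>\eta$;
- $x$ *opens* $j$ if $\varphi_j(x)<-j\gamma-\eta$;
- $x$ *reaches* $j$ if $j=1$, or $x$ touches $j$, or $x$ opens $j-1$.

A point with $\|x\|>\rho$ does none of these.

### 5.2 The Oracle

Let $W_0(x)=\{0\}$ and

$$W_j(x)=\begin{cases}V_j+\operatorname{span}\{\nabla\varphi_i(x):0\le i<j\}&\text{if $x$ reaches $j$,}\\ W_{j-1}(x)&\text{otherwise.}\end{cases}$$

With $\nu=\sigma/\sqrt{2D}$ and a fresh $z\sim\mathcal N(0,I_d)$, the oracle $O_j$ returns

$$\alpha\nabla\Phi_j(x)+\mu w+\nu\operatorname{Proj}_{W_j(x)}z .\tag{5}$$

The instance uses $O_k$, and the other oracles serve only in the analysis. The oracle $O_k$ is unbiased for $\nabla F$ and has variance at most $\nu^2(D+k)\le\sigma^2$.

The idea is as follows. The subspace $V_{j+1}$ is too well hidden to be touched by chance, so piece $j+1$ stays invisible until some query opens $j$. Because of the penalty $\frac12h(P_jx)$, opening $j$ requires correlation $1/2$ with $v_j$ inside $V_j$. The noise fills this same subspace, so such a correlation takes of order $\sigma^2/\alpha^2$ gradients. None of them can be computed before $j-1$ has been opened.

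## 6 Conclusions

For convex problems with identical data, bounded-variance noise, and large enough dimension, self-triggered uploads cannot beat a tuned fixed schedule by more than a constant factor in the worst case. This does not conflict with the savings observed for LENA on particular data sets. It shows that proving larger savings over the tuned baseline requires more assumptions, or a cost other than the number of uploads.

Our instance uses a low-rank noise covariance that varies with the query. The lower bounds do not cover isotropic noise or oracles that evaluate one sample at several points. We have not determined the nonconvex trade-off, and we have not optimized the constants.

## References

E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cramér-Rao bounds, and inequalities for log-concave priors. In *ISIT*, 2019.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

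Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

L. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

T. Chen, G. Giannakis, T. Sun, and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. In *NeurIPS*, 2018.

T. Chen, Y. Sun, and W. Yin. LASG: Lazily aggregated stochastic gradients for communication-efficient distributed learning. arXiv:2002.11360, 2020.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22, 2003.

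O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 13, 2012.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 21, 2020.

H. S. Ghadikolaei, S. U. Stich, and M. Jaggi. LENA: Communication-efficient distributed learning with self-triggered gradient uploads. In *AISTATS*, 2021.

S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM Journal on Optimization*, 22, 2012.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In *STOC*, 2024.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

G. Lan and Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. *SIAM Journal on Optimization*, 28, 2018.

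C. Mueller and F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *Journal of Functional Analysis*, 48, 1982.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

N. Singh, D. Data, J. George, and S. Diggavi. SPARQ-SGD: Event-triggered and compressed communication in decentralized optimization. In *CDC*, 2020.

S. U. Stich. Local SGD converges fast and communicates little. In *ICLR*, 2019.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *NeurIPS*, 2018.

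B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. In *COLT*, 2021.

## A Known Results

**Fact 1** (Ball, 1997, Lemma 2.2). If $v$ is uniform on the unit sphere of $\mathbb R^D$ and $x\in\mathbb R^D$ is fixed, then $\Pr(\langle v,x\rangle>\|x\|/2)\le e^{-D/8}$.

**Fact 2** (Dasgupta and Gupta, 2003, Lemma 2.2). If $P$ projects onto a uniformly random $D$-dimensional subspace of $\mathbb R^{d'}$ and $x$ is fixed, then $\Pr(\|Px\|^2>4D\|x\|^2/d')\le e^{-0.8D}$.

**Fact 3** (log-Sobolev inequality; Mueller and Weissler, 1982). Let $f$ be a positive Lipschitz probability density with respect to the uniform law on the unit sphere of $\mathbb R^D$, $D\ge2$. Then $\int f\log f\le\frac1{2(D-1)}\int f\,\|\nabla\log f\|^2$, where $\nabla$ is the spherical gradient.

**Fact 4** (data processing). For probability measures $\mathsf P,\mathsf Q$ and an event $\mathcal B$, we have $\mathsf P(\mathcal B)\log(1/\mathsf Q(\mathcal B))\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2$.

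**Fact 5** (Lan, 2012). Under Assumption 1, accelerated SGD with $k$ unbiased gradients of variance at most $\varsigma^2$ has error at most $C(LR_0^2/k^2+\varsigma R_0/\sqrt k)$ for $L$-smooth $F$. For $G$-Lipschitz $F$, its error is at most $C(G+\varsigma)R_0/\sqrt k$.

**Fact 6** (Ghadimi and Lan, 2012). For $L$-smooth, $\mu$-strongly convex $F$, accelerated SGD started at $w^0$ with $k$ such gradients has error at most $C(L\|w^0-w^\star\|^2/k^2+\varsigma^2/(\mu k))$. Its step sizes depend only on $L$, $\mu$, and the step index.

## B Proofs

### B.1 Properties of the Objective

**Lemma 1.** *For every $j\in[k]$:*

*(a) $\Phi_j$ is convex, $2$-Lipschitz, and $216k$-smooth.*

*(b) If $x$ opens $j$, then $x$ touches $j$ and $\langle v_j,x\rangle>\frac12\|P_jx\|$.*

*(c) If $x$ does not reach $j$, then $O_j$ and $O_{j-1}$ give the same reply at $x$ for the same $z$.*

*(d) $F$ has a minimizer of norm at most $\rho r$. If $w/r$ does not open $k$, then $F(w)-F^\star\ge\alpha r/8$.*

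*Proof.* The function $h$ is convex, $1$-Lipschitz, and $(1/\gamma)$-smooth. It satisfies $\max\{0,\|z\|-\gamma/2\}\le h(z)\le\|z\|$.

(a) The function $\Phi_j$ is a maximum of convex functions. The maximizer $\pi$ in (4) is the Euclidean projection of $(\varphi_i(x)/\eta)_{i\le j}$ onto the simplex, so it is $(1/\eta)$-Lipschitz in the values $(\varphi_i)_{i\le j}$. Moreover, $\nabla\Phi_j=Q\pi$, where $Q$ has columns $\nabla\varphi_i(x)$.

Column $0$ has norm at most $2$. The other columns are mutually orthogonal and have norm at most $3/2$. Hence

$$\|\nabla\Phi_j\|\le2,\qquad\|Q\|_{\rm op}\le5/2 .\tag{6}$$

Every piece is $(2/\gamma)$-smooth, so $\nabla\Phi_j$ has Lipschitz constant at most $(5/2)^2/\eta+2/\gamma=216k$.

(b) The quantity $\varphi_j(x)+j\gamma$ is at least $-\|P_jx\|$. It is also at least $\frac12\|P_jx\|-\eta-\langle v_j,x\rangle$. If it is below $-\eta$, both claims follow.

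(c) The projection has the form $\pi_i=(\varphi_i-\theta)_+/\eta$ for some $\theta$. Since every $\pi_i\le1$, we have $\theta\ge\max_i\varphi_i-\eta$. Thus $\pi_j=0$ whenever another piece exceeds $\varphi_j$ by at least $\eta$. If $\|x\|>\rho$, then

$$\varphi_0(x)\ge2\|x\|-\gamma-3\sqrt k\ge\tfrac32\|x\|+1-\gamma\ge\varphi_j(x)+\eta .\tag{7}$$

Otherwise $j\ge2$, and $x$ neither touches $j$ nor opens $j-1$. Then

$$\varphi_j(x)\le\tfrac32\eta-j\gamma,\qquad\varphi_{j-1}(x)\ge-(j-1)\gamma-\eta=3\eta-j\gamma .$$

In both cases $\pi_j=0$, so $\nabla\Phi_j(x)=\nabla\Phi_{j-1}(x)$. Also $W_j(x)=W_{j-1}(x)$ by definition.

(d) We have $\max_i\varphi_i-\eta/2\le\Phi_k\le\max_i\varphi_i$. The point $x^\circ=\sum_iv_i$ has norm $\sqrt k$, and every piece is at most $-1/2$ there. Therefore

$$F(rx^\circ)\le-\alpha r/2+\mu r^2k/2\le-3\alpha r/8 .$$

By (7), $\Phi_k(x)>0$ for $\|x\|>\rho$. So $F$ has a minimizer of norm at most $\rho r$. If $\|x\|\le\rho$ and $x$ does not open $k$, then $\Phi_k(x)\ge-k\gamma-\frac32\eta\ge-\frac14$. Hence $F(w)\ge-\alpha r/4$ whenever $w/r$ does not open $k$. ∎

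Parts (a) and (d) prove Proposition 1(i).

### B.2 The Information in Uploads and in Silence

**Lemma 2.** *Let $V\subset\mathbb R^d$ be a fixed subspace of dimension $D\ge10^6\ell$, with projector $P$, and let $v$ be uniform on its unit sphere. Let $M$ nodes run $\tau\in[T]$ iterations of a deterministic protocol, after which each node makes one more, unanswered, query. The reply to a query $x$ is $y=a(x,v)+z$, with a fresh $z\sim\mathcal N(0,I_d)$. Suppose that at most $u$ nodes ever upload, whatever the replies are. Suppose also that $a(x,\cdot)$ is Lipschitz on the sphere, with a weak Jacobian $J(x,v)$, and that for all $x$ and $v$,*

$$\|a\|^2\le\beta^2,\qquad\|J\|_{\rm F}^2\le\beta^2D,\qquad\|J\|_{\rm op}^2\le b:=\beta^2D/\ell .\tag{8}$$

*Call $x$ aligned if $\langle v,x\rangle>\frac12\|Px\|$. If $(u+1)\tau\beta^2\le10^{-4}D$, then the probability that some query is aligned is at most $1/40$.*

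*Proof.* **Step 1: The transcript.** Let $\mathcal U$ be the set of nodes that upload, and let $y_m$ collect all $\tau$ replies of node $m$. Put $\Pi=(\mathcal U,(y_m)_{m\in\mathcal U})$. Replaying the protocol with the nodes outside $\mathcal U$ silent shows that $\Pi$ determines the public history.

Fix a value of $\Pi$ and a node $m\notin\mathcal U$. Let $\mathsf P_v^{m,\Pi}$ be the law of $y_m$ when node $m$ is run against this public history, regarded as a fixed script. Let $\mathsf P_0^{m,\Pi}$ be the same law with $a\equiv0$. Let $\mathcal S_m(\Pi)$ be the set of $y_m$ for which the node stays silent in all its slots, and set

$$p_m(v,\Pi)=\mathsf P_v^{m,\Pi}(\mathcal S_m(\Pi)).$$

The replies that produce $\Pi$ are exactly those with the given $(y_m)_{m\in\mathcal U}$ and with $y_m\in\mathcal S_m(\Pi)$ for every $m\notin\mathcal U$. On this product set, the queries of each node depend only on $\Pi$ and on its own replies. The joint density therefore factorizes, which gives:

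*(Product property.)* Given $(v,\Pi)$, the $y_m$ with $m\notin\mathcal U$ are independent, with laws $\mathsf P_v^{m,\Pi}(\,\cdot\mid\mathcal S_m(\Pi))$.

Next, let $\Pi^{-m}$ be the transcript of the run in which node $m$ is forced to stay silent. It is a function of $v$ and the other nodes' noise. This run and the true run agree until $m$ first tries to upload, which gives:

*(Muting property.)* Given $(v,\Pi^{-m})$, the replies of $m$ in the muted run have law $\mathsf P_v^{m,\Pi^{-m}}$. They lie in $\mathcal S_m(\Pi^{-m})$ exactly when $m\notin\mathcal U$, and in that case the two runs coincide.

**Step 2: From mutual information to scores.** Write $a_{m,t}$ and $J_{m,t}$ for the values of $a$ and $J$ at the $t$-th query of node $m$. Relative to the null model $a\equiv0$, the likelihood ratio of all replies is

$$\mathcal L(v)=\exp\sum_{m,t}\Big(\langle a_{m,t},y_{m,t}\rangle-\tfrac12\|a_{m,t}\|^2\Big).$$

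Its weak gradient in $v$ is $\mathcal L(v)\sum_ms_m$, where

$$s_m=\sum_{t=1}^\tau J_{m,t}^{\mathrm T}(y_{m,t}-a_{m,t}).$$

Under the true model, $y_{m,t}-a_{m,t}=z_{m,t}$.

The posterior density of $v$ given $\Pi$ is proportional to $\mathbb E_0[\mathcal L(v)\mid\Pi]$, where $\mathbb E_0$ refers to the null model. By (8), $\mathcal L$ is Lipschitz in $v$ with an integrable constant. Hence the posterior density is positive and Lipschitz. By Fubini's theorem and Bayes' rule, its logarithmic gradient is $\sum_m\bar s_m$ for almost every $v$, where $\bar s_m=\mathbb E[s_m\mid v,\Pi]$.

For $m\ne m'$, the product property gives $\mathbb E\langle\bar s_m,\bar s_{m'}\rangle=\mathbb E\langle s_m,s_{m'}\rangle$. This is zero, because the $z_{m,t}$ are independent and centered, and $J_{m,t}$ is determined by $v$ and earlier iterations. Fact 3 now bounds the mutual information:

$$I(v;\Pi)\le\frac1D\sum_m\mathbb E\|\bar s_m\|^2 .\tag{9}$$

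**Step 3: Nodes that upload.** For a standard normal scalar $\zeta$, a real $s$, and $\lambda,\omega\ge0$ with $2\lambda\omega<1$,

$$\mathbb E\,e^{\lambda(s+\sqrt\omega\zeta)^2}=(1-2\lambda\omega)^{-1/2}e^{\lambda s^2/(1-2\lambda\omega)}\le e^{\lambda(s^2+\omega)/(1-2\lambda\omega)} .$$

Apply this in an eigenbasis of $J^{\mathrm T}J$. For a fixed vector $s$, a matrix $J$ obeying (8), and $0<\lambda<1/(2b)$, we obtain

$$\mathbb E\,e^{\lambda\|s+J^{\mathrm T}z\|^2}\le e^{\lambda'(\|s\|^2+\beta^2D)},\qquad\frac1{\lambda'}=\frac1\lambda-2b .$$

Iterate this backwards over the $\tau$ terms of $s_m$, starting from $\lambda=1/(4\tau b)$. Every $\lambda'$ is at most $1/(2\tau b)$, so

$$\mathbb E\exp\frac{\|s_m\|^2}{4\tau b}\le\exp\frac{\beta^2D}{2b}.$$

Jensen's inequality then gives $\mathbb E\max_m\|s_m\|^2\le2\tau\beta^2D+4\tau b\log M$. Since $\bar s_m=s_m$ for $m\in\mathcal U$,

$$\mathbb E\sum_{m\in\mathcal U}\|\bar s_m\|^2\le u\tau\,(2\beta^2D+4b\log M).\tag{10}$$

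**Step 4: Nodes that stay silent.** Under $\mathsf P_v^{m,\Pi}$, successive conditioning gives $\mathbb E\,e^{\langle\theta,s_m\rangle}\le e^{\tau b\|\theta\|^2/2}$ for every vector $\theta$. For $m\notin\mathcal U$, the product property and Jensen's inequality yield

$$p_m(v,\Pi)\,e^{\langle\theta,\bar s_m\rangle}\le e^{\tau b\|\theta\|^2/2}.$$

Taking $\theta=\bar s_m/(\tau b)$ shows that $\|\bar s_m\|^2\le2\tau b\log(1/p_m(v,\Pi))$. Put $\tilde p=p_m(v,\Pi^{-m})$. By the muting property,

$$\mathbb E\Big[\mathbf 1\{m\notin\mathcal U\}\log\frac1{p_m(v,\Pi)}\Big]=\mathbb E\Big[\tilde p\log\frac1{\tilde p}\Big]\le\mathbb E[1-\tilde p]=\Pr(m\in\mathcal U).$$

Summing over $m$ gives

$$\mathbb E\sum_{m\notin\mathcal U}\|\bar s_m\|^2\le2u\tau b .\tag{11}$$

Since $4\log M+2\le4\ell$, inequalities (9)–(11) imply

$$I(v;\Pi)\le6u\tau\beta^2\le6\cdot10^{-4}D .\tag{12}$$

**Step 5: Private queries.** For $m\in\mathcal U$, let $\psi_m(v,\Pi)$ be the indicator that some query of $m$ is aligned. For $m\notin\mathcal U$, let it be the probability of this event under $\mathsf P_0^{m,\Pi}$. For fixed $\Pi$, Fact 1 shows that the average of $\psi_m$ over a uniform $v$ is at most $(\tau+1)e^{-D/8}$.

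Let $\mathcal B=\{\max_m\psi_m>e^{-D/16}\}$. Under the product of the marginal laws of $v$ and $\Pi$, Markov's inequality gives $\mathcal B$ probability at most $M(\tau+1)e^{-D/16}\le e^{-D/32}$. By Fact 4 and (12), its true probability satisfies

$$\Pr(\mathcal B)\le\frac{32}D\big(6\cdot10^{-4}D+\log2\big)\le0.02 .$$

Outside $\mathcal B$, no node in $\mathcal U$ makes an aligned query.

It remains to treat the silent nodes. Since $\|a\|\le\beta$, successive conditioning shows that $d\mathsf P_v^{m,\Pi}/d\mathsf P_0^{m,\Pi}$ has second moment at most $e^{\tau\beta^2}\le e^{D/32}$ under $\mathsf P_0^{m,\Pi}$. Suppose $\psi_m(v,\Pi)\le e^{-D/16}$. By the Cauchy–Schwarz inequality, node $m$ then makes an aligned query with probability at most $e^{-D/64}$ under $\mathsf P_v^{m,\Pi}$. Applying this at $\Pi^{-m}$ and using the muting property,

$$\Pr\big(\mathcal B^c,\ m\notin\mathcal U,\ m\text{ makes an aligned query}\big)\le e^{-D/64}.$$

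The total probability of an aligned query is at most $0.02+Me^{-D/64}\le1/40$. ∎

### B.3 Proof of Proposition 1(ii)

**Coupled runs.** Treat the output as an unanswered query in iteration $T+1$. For $0\le j\le k$, let Run $j$ be the run of the protocol with oracle $O_j$. All runs use the same seed and the same vectors $z$, and Run $k$ is the true run. Set $t_0=1$. For $j\ge1$, let $t_j$ be the first iteration in which a query of Run $j$ opens $j$, or $\infty$ if there is none.

Let $\mathcal H$ be the event that, for every $j\in[k]$, no query of Run $j-1$ touches $j$. Run $j-1$ is independent of $(V_j,v_j)$, and $4D\rho^2/d'=\eta^2$. Fact 2 therefore gives

$$\Pr(\mathcal H^c)\le kM(T+1)e^{-0.8D}\le1/20 .$$

On $\mathcal H$, Runs $j-1$ and $j$ agree up to and including the queries of iteration $t_{j-1}$. This is trivial for $j=1$. For $j\ge2$, the earlier queries of Run $j-1$ do not reach $j$, so Lemma 1(c) applies to each of them in turn.

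None of these common queries touches $j$, so none opens $j$. Hence, on $\mathcal H$, $t_j<\infty$ implies $t_{j-1}<t_j$. By induction, the true run agrees with Run $j$ up to and including the queries of iteration $t_j$.

**Cheap stages are unlikely.** Stage $j$ is the interval $\{t_{j-1},\dots,t_j-1\}$. Call it *cheap* if $\mathcal H$ holds, $t_j<\infty$, and the interval is not expensive in the true run. We claim that

$$\Pr(\text{stage $j$ is cheap})\le1/40 .\tag{13}$$

A cheap stage is nonempty, so we may assume $\tau\ge1$.

Condition on the seed, on $(V_i,v_i)_{i<j}$, on $V_j$, and on Run $j-1$ up to and including the queries of iteration $t_{j-1}$. We may assume $t_{j-1}\le T$. The vector $v_j$ is still uniform on the unit sphere of $V_j$, and the noise from iteration $t_{j-1}$ on is still fresh.

Continue this run with oracle $O_j$ for $\min\{\tau,T+1-t_{j-1}\}$ iterations, followed by one set of unanswered queries. Once $u$ nodes have uploaded in the continuation, force all other nodes to stay silent. If stage $j$ is cheap, the continuation agrees with the true run through the queries of iteration $t_j$. By Lemma 1(b), it then contains a query aligned with $v_j$.

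We check that Lemma 2 applies to the continuation. Neither $W_j(x)$ nor the property of reaching $j$ depends on $v_j$. Define

$$a(x,v_j)=\begin{cases}(\alpha/\nu)\nabla\Phi_j(x)&\text{if $x$ reaches $j$,}\\0&\text{otherwise,}\end{cases}$$

and let $y=a(x,v_j)+z$. If $x$ reaches $j$, then $\nabla\Phi_j(x)\in W_j(x)$, so the reply (5) equals $\mu w+\nu\operatorname{Proj}_{W_j(x)}y$. Otherwise it is the reply of $O_{j-1}$ with noise $z=y$. In both cases the reply is computed from $(x,y)$ without using $v_j$.

Now let $x$ reach $j$, so that $\|x\|\le\rho$. Only $\varphi_j$ and its gradient depend on $v_j$. The map $a(x,\cdot)$ is Lipschitz, and at almost every $v_j$ its derivative in a tangent direction $\dot v$ is

$$J\dot v=-\frac\alpha\nu\Big(\pi_j\dot v+\langle P_jx,\dot v\rangle\,Q\frac{\partial\pi}{\partial\varphi_j}\Big).$$

Set $J=0$ on the exceptional null set. By (6), the rank-one map in the parentheses has norm at most $\rho\cdot\frac52\cdot\frac1\eta=640k^{3/2}$. Thus

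$$\|a\|\le\frac{2\alpha}\nu,\qquad\|J\|_{\rm F}\le\frac\alpha\nu\big(\sqrt D+640k^{3/2}\big),\qquad\|J\|_{\rm op}\le\frac\alpha\nu\,641k^{3/2}.$$

Since $D\ge10^6k^3\ell$, condition (8) holds with $\beta=2\alpha/\nu$, that is, $\beta^2=8D\alpha^2/\sigma^2$. By (3), $(u+1)\tau\beta^2\le10^{-4}D$. Lemma 2 proves (13).

**Conclusion.** By (13) and Markov's inequality, the probability that at least $k/2$ stages are cheap is at most $1/20$. So with probability at least $9/10$, the event $\mathcal H$ holds and fewer than $k/2$ stages are cheap.

Suppose in addition that $F(\hat w)-F^\star<\alpha r/8$. By Lemma 1(d), the output opens $k$, so $1=t_0<\dots<t_k\le T+1$. The $k$ stages are then disjoint nonempty intervals in $[T]$, and more than half of them are expensive. ∎

### B.4 Lower Bounds in Theorem 1

Let $S_k=\max\{1,\min\{M,U/k\}\}$.

**Lemma 3.** *In the setting of Proposition 1, suppose that $k>T$ or $\alpha^2\le10^{-7}k\sigma^2/(S_kT)$. Then every protocol with budget $U$ has $\mathbb EF(\hat w)-F^\star\ge\alpha r/16$ on some realization of the instance.*

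*Proof.* If $k>T$, take $\tau=u=0$. The set $[T]$ cannot contain $k$ disjoint nonempty intervals, so the gap is at least $\alpha r/8$ with probability at least $9/10$.

Otherwise take $\tau=\min\{T,\lfloor4T/k\rfloor\}$ and $u=\min\{M,\lfloor16U/k\rfloor\}$. Then $(u+1)\tau\le68S_kT/k$, so (3) holds. Among any $k$ disjoint intervals in $[T]$, at most $k/4$ are longer than $\tau$. With probability at least $3/4$ there are at most $4U$ uploads, and then at most $k/4$ of the intervals have more than $u$ uploaders. By Proposition 1, the gap is at least $\alpha r/8$ with probability at least $9/10-1/4>1/2$.

In both cases the expected gap, averaged over the instance, is at least $\alpha r/16$. ∎

**Case C1.** Take

$$k=\lfloor\sqrt{\kappa/865}\rfloor,\qquad r=\sqrt{8\varepsilon/(k\mu)},\qquad\alpha=4k\mu r .$$

The smoothness constant is at most $865k^2\mu\le L$, and $8r\sqrt k=\sqrt{512\varepsilon/\mu}\le R_0$. So the instance belongs to the class.

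Since $\alpha r/16=2\varepsilon$, a protocol with error $\varepsilon$ must violate the hypothesis of Lemma 3. As $\alpha^2=128k\mu\varepsilon$, this gives $S_kT>c_0N$ with $c_0=10^{-7}/128$. If $T\le c_0N$, then $S_k>1$, and therefore $U/k\ge S_k>c_0N/T$. This proves (2).

**Cases C2 and C3.** Let $(A,p)=(LR_0^2,2)$ in C2 and $(A,p)=(GR_0,1/2)$ in C3. Put

$$B=\frac{\sigma R_0}{\sqrt T},\qquad q=\Big(\frac{AB^{2p}}{U^p}\Big)^{1/(2p+1)} .$$

In both cases $\mathcal E=A/T^p+\min\{A,B,B/\sqrt M+q\}$.

Take $\mu=0$ and $r=R_0/(8\sqrt k)$. The instance belongs to the class if $\alpha\le Lr/(216k)$ in C2, or if $\alpha\le G/2$ in C3. Choose the largest $\alpha$ that also satisfies the hypothesis of Lemma 3. With $k=T+1$, this gives $\varepsilon^\star\ge cA/T^p$. For any $k$, it gives

$$\varepsilon^\star\ge c\min\Big\{\frac A{k^p},\frac B{\sqrt{S_k}}\Big\}=c\min\Big\{\frac A{k^p},\ B,\ \max\Big\{\frac B{\sqrt M},B\sqrt{\frac kU}\Big\}\Big\}.\tag{14}$$

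Let $E=\min\{A,B,\max\{B/\sqrt M,q\}\}$ and $k=\lceil(A/E)^{1/p}\rceil$. Then $A/k^p\ge E/4$ and $B\ge E$. Moreover, either $E\le B/\sqrt M$ or $E\le q$. In the second case,

$$\Big(B\sqrt{k/U}\Big)^{2p}\ge\frac{AB^{2p}}{EU^p}=\frac{q^{2p+1}}E\ge E^{2p}.$$

So (14) gives $\varepsilon^\star\ge cE$.

At least one of $A/T^p$ and $E$ is at least $\mathcal E/3$, and we use only the corresponding choice of $k$. That choice satisfies $k\le C(A/\mathcal E)^{1/p}$, so the dimension stated in the theorem suffices. ∎

### B.5 Upper Bounds in Theorem 1

**Cases C2 and C3.** Returning $0$ has error at most $A$. By Fact 5, a single node achieves error $C(A/T^p+B)$ with one upload. These two protocols suffice unless $q\le\min\{A,B\}$.

In that case, run the periodic baseline with

$$k=\min\{T,\lfloor(A/q)^{1/p}\rfloor\},\qquad S=\min\{M,\lfloor U/k\rfloor\}.$$

It makes $Sk\le U$ uploads. Since $U/k\ge U(q/A)^{1/p}=B^2/q^2\ge1$, we have $S\ge\frac12\min\{M,B^2/q^2\}$. By Fact 5, the error is at most

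$$C\Big(\frac A{k^p}+\frac B{\sqrt S}\Big)\le C'\Big(\frac A{T^p}+\frac B{\sqrt M}+q\Big).$$

**Case C1.** By Fact 6 and strong convexity, there are $k=\mathcal O(\sqrt\kappa)$ and a constant $C_1\ge1$ with the following property. Running $k$ rounds with $n$ gradients in total reduces an expected gap $\Delta$ to at most $\Delta/4+C_1\sigma^2/(\mu n)$.

Let $I=\lceil\log_2(LR_0^2/\varepsilon)\rceil$. Start at $0$, where the gap is at most $2^I\varepsilon$, and run phases $i=I-1,\dots,0$. Phase $i$ uses $k$ rounds and at least $2C_1N2^{-i}$ gradients. By induction, it ends with expected gap at most $2^i\varepsilon$.

Let $S=\lceil16C_1N/T\rceil$, which is at most $M$ by the assumption on $T$. Assign $S^{(i)}=\lceil2^{-i/2}S\rceil$ nodes to phase $i$. This phase takes at most $k+2^{-i/2}T/8$ iterations, so all phases together take at most $kI+T/2\le T$.

The phases with $S^{(i)}=1$ come first. One node runs them locally and uploads once. Every other phase makes $kS^{(i)}\le2k\,2^{-i/2}S$ uploads. The total is at most $1+8kS=\mathcal O(\sqrt\kappa\,N/T)$, because $T\le N$. ∎

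### B.6 Proof of Corollary 1

Apply Proposition 1 with $k=2R$, $\tau=K$, $u=0$, $\mu=0$, and

$$r=\frac{R_0}{8\sqrt k},\qquad\alpha=\min\Big\{\frac{Lr}{216k},\ \frac{\sigma}{\sqrt{10^5K}}\Big\}.$$

Among any $k$ disjoint intervals in $[T]$, at most $R$ contain a multiple of $K$. The others are shorter than $K$ and contain no upload, so at most half of the intervals are expensive. Hence $F(\hat w)-F^\star\ge\alpha r/8$ with probability at least $9/10$. Since $\alpha r\ge c\min\{LR_0^2/R^2,\ \sigma R_0/\sqrt{KR}\}$, averaging over the instance proves the claim. ∎
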